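\documentclass[12pt,reqno]{amsart}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KS}{D_{\rm KS}}
\newcommand{\Ku}{D_{\rm Ku}}
\newcommand{\TV}{D_{\rm TV}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\numberwithin{equation}{section}

\begin{document}

\title[Translated Distributions and Benford's Law]{Translated Weibull and Generalized Gamma Distributions and Benford's Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Weibull distribution with small shape parameter has leading digits close to Benford's law, provided that its support starts at zero. We allow an arbitrary translation $\beta$, and treat the whole four-parameter generalized gamma family. We show that the Kolmogorov--Smirnov and total variation distances from Benford's law both have exact order $\eps+p$. Here $\eps$ is the modulus of the first Fourier coefficient of the untranslated logarithm modulo 1, and $p$ is the mass that the untranslated law puts below $|\beta|$. The implied constants, which we do not compute, depend only on the base. When the power parameter is positive we also find the exact Fourier expansion. For Weibulls with shape tending to zero, the best translation multiplies the Kuiper distance by a factor tending to $0.682\ldots$, while no translation gives an asymptotic gain in total variation.
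\end{abstract}

\maketitle

\section{Introduction to Benford's Law and Translated Data}

Fix an integer base $B\ge2$. The absolute value of a non-zero real number $x$ factors uniquely as a power of $B$ times a number $S_B(x)\in[1,B)$, the significand of $x$. A random variable $X$ is Benford if
\be \Prob(S_B(X)\le s)\ =\ \log_B s\qquad(1\le s\le B), \ee
or equivalently if $\log_B|X|\bmod 1$ is uniformly distributed. The law goes back to Newcomb \cite{Ne} and Benford \cite{Ben}. It is now a common tool for screening financial and scientific data; see \cite{BH,Mi} for the theory and its applications.

Such a screen is only informative when honest data would pass it, so one needs to know how far the standard statistical models are from Benford. Many of these models have a location parameter, such as a period during which a component cannot fail. Multiplying by a constant merely rotates the logarithms modulo 1, but adding a constant has no such simple effect.

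Our main result, Theorem \ref{thm:size}, determines the distance from Benford's law of every translated Weibull or generalized gamma distribution, up to a factor depending only on $B$. We review earlier work in \S\ref{sec:earlier} and collect tools in \S\ref{sec:prelim}. The results are stated in \S\ref{sec:results} and proved in \S\ref{sec:proofs}, with the longer estimates placed in two appendices.

\section{Benford Behavior of Specific Distributions}\label{sec:earlier}

Leemis, Schmeiser and Evans \cite{LSE} found numerically that several survival distributions are nearly Benford. The exponential distribution was then analyzed in \cite{EL,MN}. D\"umbgen and Leuenberger \cite{DL} gave upper bounds for the deviation of the Weibull and the lognormal.

Our point of departure is the theorem of Cuff, Lewis and Miller \cite[Theorem 4.1]{CLM}. If $Y$ is Weibull with scale $\alpha$ and shape $\gamma$, they show that $\log_BY\bmod1$ has density
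\be\label{eq:clm} 1+2\sum_{m=1}^\infty\Re\left(e^{-2\pi im(z-\log_B\alpha)}\,\Gamma\left(1+\frac{2\pi im}{\gamma\log B}\right)\right). \ee
They mention a translation parameter $\beta$ in a footnote, and take $\beta=0$. The analogous expansion was obtained for the inverse gamma distribution by Durst et al.\ \cite{D+}, and for the generalized gamma distribution with positive power by Bi, Durmi\'c and Miller \cite{BDM}. These papers also bound the error made in truncating the series. Both take $\beta=0$, although the protein data that motivated \cite{D+} are fitted by translated distributions. In the other direction, Berger and Twelves \cite{BT} determined how close a uniform distribution can come to Benford's law.

We study the family
\be\label{eq:family} Z\ =\ \beta+Y,\qquad Y\ =\ \alpha G^{1/\gamma}\qquad(\alpha,k>0,\ \ \gamma\ne0,\ \ \beta\in\R), \ee
where $G$ has the gamma density $w^{k-1}e^{-w}/\Gamma(k)$. This is the four-parameter generalized gamma, or Amoroso, family; \cite{Cr} catalogues its special cases and limits. The three-parameter Weibull is the case $k=1$, $\gamma>0$. The family also contains the translates of the Fr\'echet ($k=1$, $\gamma<0$), gamma ($\gamma=1$) and inverse gamma ($\gamma=-1$) distributions.

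\section{Mathematical Preliminaries}\label{sec:prelim}

Throughout, $L=\log B$ and $\tau=2\pi/L$.

\begin{enumerate}
\item Let $\mu_X$ be the law of $\log_B|X|\bmod1$ on the circle $\R/\Z$, and let $\lambda$ be the uniform law. The Kolmogorov--Smirnov, Kuiper and total variation distances $\KS(X)\le\Ku(X)\le\TV(X)$ are the suprema of $|\mu_X(I)-\lambda(I)|$ over intervals $I=[0,z]$, over arcs, and over Borel sets, respectively. The Fourier coefficients of $\mu_X$ are $c_m(X)=\E|X|^{im\tau}$, and integration by parts gives
\be\label{eq:cm} |c_m(X)|\ \le\ 2\pi m\,\KS(X)\qquad(m\ge1). \ee
Multiplying $X$ by a non-zero constant does not change $|c_m|$, $\Ku$ or $\TV$.

\item Let $f$ be the density of $Y$, and put $d=|\gamma|k$ and $\eta=|\gamma|(1+d)$. The density of $\log Y$ is $g(u)=|\gamma|w^ke^{-w}/\Gamma(k)$, where $w=(e^u/\alpha)^\gamma$. Its logarithmic derivative $a(u)=g'(u)/g(u)=\gamma(k-w)$ satisfies
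\be\label{eq:slope} a'\ =\ \gamma(a-\gamma k)\ <\ 0,\qquad |a'|\ \le\ |\gamma|(|a|+d)\ \le\ \eta(1+|a|). \ee

\item In particular $g$ is log-concave. Hence $\Prob(\log Y\le u)\le g(u)/a(u)$ whenever $a(u)>0$, and the hazard rate $g(u)/\Prob(\log Y>u)$ is non-decreasing. If $\sigma^2$ is the variance of $\log Y$, then
\be\label{eq:height} 1/\sqrt{12}\ \le\ \sigma\max g\ \le\ 1. \ee
The first inequality holds for every density, and the second for every log-concave density \cite[Lemma 5.5]{LV}.

\item For $k+\Re(s)/\gamma>0$ let $M(s)=\E Y^s=\alpha^s\Gamma(k+s/\gamma)/\Gamma(k)$. With $r_n=d+n|\gamma|$, the product formula for $\Gamma$ gives
\be\label{eq:product} |M(iy)|^{-2}\ =\ \prod_{n\ge0}\left(1+\frac{y^2}{r_n^2}\right),\qquad \sigma^2\ =\ \sum_{n\ge0}\frac1{r_n^2}. \ee

\item For fixed real $y$, the function $\log|\Gamma(x+iy)|$ is convex in $x\ge1/2$ (see \cite{AR}). Indeed, $\Re(\log\Gamma)''$ is harmonic in that half-plane and tends to $0$ at infinity. On the boundary it equals $\pi^2/(2\cosh^2\pi y)>0$, by the reflection formula.
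\end{enumerate}

The two quantities that govern our problem are
\be \eps\ =\ |M(i\tau)|\ =\ \frac1{\Gamma(k)}\left|\Gamma\left(k+\frac{2\pi i}{\gamma\log B}\right)\right|,\qquad p\ =\ \Prob(Y\le|\beta|). \ee

We use Poisson summation in the following form. If $\varphi\in L^1(\R)$, the image of $\varphi(u)du$ under $u\mapsto u/L\bmod1$ has density $L\sum_n\varphi(L(z+n))$ and Fourier coefficients $\int\varphi(u)e^{im\tau u}du$. Let $\|\varphi\|_*$ be the $L^1$ distance between this density and its mean $\int\varphi$, and let $V(\varphi)$ be the variation of $\varphi$ on $\R$. Then
\be\label{eq:star} \|\varphi\|_*\ \le\ \min\Bigg(2\|\varphi\|_1,\ \ L\,V(\varphi),\ \ \bigg(\sum_{m\ne0}\Big|\int\varphi(u)e^{im\tau u}du\Big|^2\bigg)^{1/2}\Bigg). \ee
The third bound follows from Parseval's identity. The second compares a Riemann sum with an integral; bounds of this kind are the basis of \cite{DL}.

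\begin{lem}\label{lem:M}
Let $Q=\sum_n\tau^2/(\tau^2+r_n^2)$. For $m\ge1$,
\be\label{eq:ratio} |M(im\tau)|^2\ \le\ \frac{\eps^2}{1+(m^2-1)Q},\qquad Q\ \ge\ \max\left(1-\eps^2,\ \frac{\tau^2}{|\gamma|(\tau+d)}\right). \ee
In particular $\TV(Y)=O(\eps)$ as $\eps\to0$. If $\eta\le1$ and $\ell\ge2$ is an integer, then
\be\label{eq:decay} \sigma|M(iy)|\ \le\ C_\ell\,\eta^{1/2}|y|^{-\ell}. \ee
\end{lem}

\begin{proof}
Put $x_n=\tau^2/(\tau^2+r_n^2)$. By \eqref{eq:product}, we have $\eps^2/|M(im\tau)|^2=\prod(1+(m^2-1)x_n)$ and $\eps^2=\prod(1-x_n)\ge1-Q$. Also $Q\ge|\gamma|^{-1}\int_d^\infty\tau^2(\tau+x)^{-2}dx$. This proves \eqref{eq:ratio}, and \eqref{eq:star} gives the bound on $\TV(Y)$.

For $0\le j<\ell$ let $s_j$ be the sum of $r_n^{-2}$ over $n\equiv j\bmod\ell$. Then $s_0\ge\sigma^2/\ell$ and $s_j\ge1/(\ell|\gamma|r_j)\ge1/(\ell^2\eta)$. Since $|M(iy)|^{-2}\ge y^{2\ell}s_0\cdots s_{\ell-1}$, we obtain \eqref{eq:decay}.
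\end{proof}

\section{Main Results}\label{sec:results}

We first extend \eqref{eq:clm} to all translations. For $v>0$, real $b\ne0$ and non-real $s$, set
\be\label{eq:J} J_b(v,s)\ =\ |b|^{v+s}\,\frac{\Gamma(v)\Gamma(-v-s)}{\Gamma(-s)}\cdot\begin{cases}1&\text{if }b>0,\\[2pt] \dfrac{\cos(\pi v+\pi s/2)}{\cos(\pi s/2)}&\text{if }b<0.\end{cases} \ee
This quantity is never zero.

\begin{thm}\label{thm:series}
Let $Z$ be as in \eqref{eq:family}, with $\gamma>0$ and $b=\beta/\alpha\ne0$. At every $z\not\equiv\log_B|\beta|\bmod1$, the density of $\log_B|Z|\bmod1$ equals $1+2\sum_{m\ge1}\Re(e^{-2\pi imz}c_m)$, where, with $s=im\tau$,
\be\label{eq:series} c_m\ =\ \frac{\alpha^s}{\Gamma(k)}\left[\,\sum_{j=0}^\infty\binom sj\Gamma\left(k+\frac{s-j}\gamma\right)b^j+\gamma\sum_{n=0}^\infty\frac{(-1)^n}{n!}J_b\big(\gamma(k+n),s\big)\right]. \ee
Both series in \eqref{eq:series} converge absolutely, however large $|b|$ is.
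\end{thm}

The term $j=0$ is the coefficient found in \cite{CLM,BDM}. The other terms have varying phases and could cancel it, so the size of the deviation cannot be read off from \eqref{eq:series}. Our main theorem gives that size for all parameters.

\begin{thm}\label{thm:size}
For each base $B$ there is a constant $C_B$ such that, for all $\alpha,k>0$, all $\gamma\ne0$ and all real $\beta$,
\be\label{eq:size} \frac{\eps+p}{C_B}\ \le\ \KS(Z)\ \le\ \TV(Z)\ \le\ C_B\,(\eps+p). \ee
\end{thm}

The proof uses compactness and gives no numerical value for $C_B$. The theorem shows that no member of the family is exactly Benford. It also shows that a translation can improve the fit by at most a bounded factor, and that it preserves the order of the deviation exactly when $p=O(\eps)$.

For the three-parameter Weibull, all three distances have the order of
\be \left(\frac{2\pi^2/(\gamma\log B)}{\sinh\big(2\pi^2/(\gamma\log B)\big)}\right)^{1/2}+1-\exp\big(-(|\beta|/\alpha)^\gamma\big). \ee
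Very small translations therefore matter. For $B=10$ and $\gamma=1/2$, the translation term $p$ overtakes $\eps$ at about $|\beta|=1.2\cdot10^{-6}\alpha$.

Because $C_B$ is uniform, \eqref{eq:size} also holds when $Y$ is lognormal, with $\eps=\exp(-\tau^2\sigma^2/2)$. To see this, write the lognormal as a limit in distribution of generalized gamma laws with $k\to\infty$. The quantities $\eps$, $p$ and $\KS$ converge, and $\TV$ is lower semicontinuous.

For Weibulls of small shape we can find the sharp constants.

\begin{thm}\label{thm:best}
Fix $B$, let $k=1$, and let $\gamma\to0^+$.
\begin{enumerate}
\item Uniformly in $\alpha>0$ and $\beta\in\R$,
\[ \TV(Z)\ =\ (1+o(1))\int_0^1\max\big(p,\ 2\eps\cos2\pi z\big)\,dz. \]
In particular $\inf_\beta\TV(\beta+Y)/\TV(Y)\to1$.
\item Let $x_*=4.4934\ldots$ be the least positive solution of $\tan x=x$. Uniformly in $\alpha$,
\[ \inf_{\beta\in\R}\frac{\Ku(\beta+Y)}{\Ku(Y)}\ \longrightarrow\ \kappa\ :=\ \frac\pi{\sqrt{1+x_*^2}}\ =\ 0.682\ldots. \]
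\end{enumerate}
\end{thm}

For a continuous law, the least value of $\KS$ over all rescalings is $\Ku/2$: cut the circle where $\mu_X([0,z])-z$ is midway between its extremes (compare \cite{BT}). So in the Kolmogorov--Smirnov metric too, the best three-parameter Weibull of shape $\gamma$ improves on the best two-parameter one by a factor tending to $\kappa$.

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{The Fourier expansion}

\begin{lem}\label{lem:beta}
If $v>0$, $0<|b|<R$ and $s=im\tau$ with $m\ge1$, then
\[ \int_0^R|y+b|^sy^{v-1}dy\ =\ J_b(v,s)+\sum_{j\ge0}\binom sj\frac{b^jR^{v+s-j}}{v+s-j}. \]
\end{lem}

\begin{proof}
Both sides are holomorphic in $(v,s)$ on the convex region where $\Re v>0$, $\Re s>-1$, $\Im s>0$ and $\Im(v+s)>0$. We may therefore assume instead that $0<\Re v<-\Re s<1$.

Write $\mathrm B$ for the beta function. The integral over $(0,\infty)$ is $|b|^{v+s}\mathrm B(v,-v-s)$ if $b>0$, and $|b|^{v+s}\big(\mathrm B(v,s+1)+\mathrm B(-v-s,s+1)\big)$ if $b<0$. By the reflection formula this is $J_b(v,s)$ in both cases. Now subtract the integral over $(R,\infty)$, computed from the binomial series.
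\end{proof}

For real $\varphi\in L^1(\R)$ and $x>0$ put
\be\label{eq:Phi} \Phi(x)\ =\ \sum_{n\in\Z}B^nx\big(\varphi(B^nx)+\varphi(-B^nx)\big). \ee
The image of $\varphi(x)dx$ under $x\mapsto\log_B|x|\bmod1$ has density $L\Phi(B^z)$.

\begin{lem}\label{lem:sing}
Let $x_0\ne0$. Suppose that $\varphi$ vanishes on $(-\infty,x_0]$, and is real-analytic and not identically zero on $(x_0,\infty)$. Suppose also that for some $R,\delta>0$ it extends holomorphically to $\{|x|>R,\ |\arg x|<\delta\}$ and is $O(|x|^{-1-\delta})$ there. Then $\Phi$ is real-analytic off $|x_0|B^\Z$, and $\int|x|^{im\tau}\varphi(x)dx\ne0$ for some $m\ge1$.
\end{lem}

\begin{proof}
Since $\varphi$ is analytic at $0$, both tails of \eqref{eq:Phi} converge uniformly in a complex neighborhood of any $x>0$. This gives the first claim.

If all the integrals vanished, $\Phi$ would be constant off $|x_0|B^\Z$. At $|x_0|$ every term of \eqref{eq:Phi} is analytic except possibly $x\varphi(\operatorname{sgn}(x_0)x)$. That term would then agree with one analytic function on both sides of $|x_0|$. It vanishes on one side, so it would vanish on the other, forcing $\varphi\equiv0$.
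\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:series}]
Lemma \ref{lem:sing} applies to the density of $Z$ with $x_0=\beta$. By Dini's test, the Fourier series converges to the density at the stated points.

To compute $c_m$ we may take $\alpha=1$. Fix $R>|b|$, put $v_n=\gamma(k+n)$, and let
\[ T_{jn}\ =\ \gamma\,\frac{(-1)^n}{n!}\binom sj\frac{b^jR^{v_n+s-j}}{v_n+s-j}. \]
Since $|v_n+s-j|\ge\tau$, we have $\sum_{j,n}|T_{jn}|<\infty$. Expanding $\Gamma(k)f(y)=\gamma\sum_n(-1)^ny^{v_n-1}/n!$ and using Lemma \ref{lem:beta}, we get
\[ \Gamma(k)\int_0^R|y+b|^sf(y)dy\ =\ \sum_n\bigg(\gamma\frac{(-1)^n}{n!}J_b(v_n,s)+\sum_jT_{jn}\bigg). \]
On $(R,\infty)$ we expand $(y+b)^s$ instead, and use Prym's classical decomposition
\[ \int_x^\infty w^{\zeta-1}e^{-w}dw\ =\ \Gamma(\zeta)-\sum_{n\ge0}\frac{(-1)^nx^{\zeta+n}}{n!\,(\zeta+n)} \]
with $x=R^\gamma$ and $\zeta=k+(s-j)/\gamma$. This gives
\[ \Gamma(k)\int_R^\infty|y+b|^sf(y)dy\ =\ \sum_j\bigg(\binom sj\Gamma\Big(k+\frac{s-j}\gamma\Big)b^j-\sum_nT_{jn}\bigg). \]
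Both expansions converge absolutely in $L^1$, so the outer sums converge absolutely. When we add the two identities, the $T_{jn}$ cancel.
\end{proof}

\subsection{The size of the deviation}

From now on we work along sequences of parameters and suppress the index. Implied constants may depend on the sequence. We write $c_m=c_m(Z)$.

We need three propositions. The first two are proved in Appendix \ref{app:bounds} and the third in Appendix \ref{app:limits}. In the first, the translation gathers the mass below $|\beta|$ into a spike.

\begin{prop}\label{prop:spike}
Suppose that $|\beta|=1$, $\sigma\to\infty$ and $g(0)=o(p)$. There are probability measures $\nu$, converging weakly to the point mass $\delta_0$, such that $\mu_Z-\mu_Y-p(\nu-\lambda)$ has total variation $o(p)$.
\end{prop}

In the second, $f$ is locally close to a multiple of $y^{v-1}$.

\begin{prop}\label{prop:flat}
Suppose that $\eta\to0$, $a(0)\to v\in(0,\infty)$ and $0<|\beta|\le1/2$. Put $\rho=\eps+g(0)$. Then $\TV(Z)=O(\rho)$, and for each fixed $m\ge1$,
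\be\label{eq:flat} c_m\ =\ M(im\tau)+g(0)J_\beta(v,im\tau)+o(\rho). \ee
If moreover $a(0)=A:=1+\pi\tau+\tau^2$, then $g(0)=o(\eps)$.
\end{prop}

\begin{prop}\label{prop:limits}
Let $U$ be uniform on $(0,1)$ and let $\mathcal N$ be standard normal. Let $X$ be one of $G^{1/\theta}$, $U^{1/\theta}$, $e^{\theta\mathcal N}$, $\mathcal N$ or $\log G$, where $\theta\ne0$. Then $\xi+X$ is not Benford for any $\xi\in\R$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:size}]
All quantities in \eqref{eq:size} are continuous in $\beta$, so we may assume $\beta\ne0$. By \eqref{eq:cm}, it is enough to show that every sequence of parameters has a subsequence along which, for some fixed $m_0$,
\be\label{eq:goal} \TV(Z)\ =\ O(\eps+p)\qquad\text{and}\qquad\eps+p\ =\ O(|c_1|+\dots+|c_{m_0}|). \ee
We pass to subsequences freely. We may also multiply $\alpha$ and $\beta$ by a common positive factor. This affects neither \eqref{eq:goal} nor the ratio
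\[ h\ =\ g(\log|\beta|)/p. \]
By \eqref{eq:product} we have $1+\tau^2\sigma^2\le\eps^{-2}\le e^{\tau^2\sigma^2}$, so $\eps\to0$ if and only if $\sigma\to\infty$. There are four cases.

\medskip\noindent\emph{Case 1: $\sigma\to\sigma_0<\infty$.} Here $\eps$ is bounded below, so we need only find a coefficient $c_m$ that stays away from $0$. Rescale so that $\log Y=\sigma W$, where $W$ has mean $0$ and variance $1$. We may assume that $\gamma$ has constant sign and that $k\to k_0\in[0,\infty]$.

Then $W$ converges in distribution to a non-degenerate variable $W_0$. If $k_0=0$, then $W_0$ is an affine image of an exponential variable, because $G^k$ converges to $U$. If $0<k_0<\infty$, it is an affine image of the logarithm of a gamma variable. If $k_0=\infty$, it is normal.

Write
\[ Z\ =\ \beta+e^{\sigma W}\ \ \text{ if }\sigma_0>0,\qquad\quad\frac Z\sigma\ =\ \frac{\beta+1}\sigma+\frac{e^{\sigma W}-1}\sigma\ \ \text{ if }\sigma_0=0. \]
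The random summand converges to $e^{\sigma_0W_0}$ or to $W_0$. If the constant summand tends to $\pm\infty$, then $|c_1|\to1$. Otherwise we may assume that it converges. The sum then converges in distribution to a non-zero multiple of a variable $\xi+X$ from Proposition \ref{prop:limits}. Hence $|c_m|\to|c_m(\xi+X)|$, which is non-zero for some $m$.

\medskip\noindent\emph{Case 2: $\sigma\to\infty$ and $h\to0$.} Rescale so that $|\beta|=1$. Proposition \ref{prop:spike} and Lemma \ref{lem:M} give $\TV(Z)=O(\eps+p)$ and $c_m=M(im\tau)+p+o(p)$. By \eqref{eq:ratio}, $|M(2i\tau)|\le(\frac12+o(1))\eps$. Therefore
\[ 3|c_1|+4|c_2|\ \ge\ 3(\eps-p)+4(p-\eps/2)-o(\eps+p)\ =\ (1-o(1))(\eps+p). \]

\medskip\noindent\emph{Case 3: $\sigma\to\infty$, $h$ is bounded below, and $\eta\to0$.} Rescale so that $|\beta|=1/2$, and assume that $a(0)\to v\in[-\infty,\infty]$. By \eqref{eq:slope}, $a(u)\to v$ uniformly on bounded sets. If $v\le0$, integrating $g$ over $[\log|\beta|-T,\log|\beta|]$ gives $\liminf1/h\ge T$ for every $T$, which is excluded.

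Suppose $0<v<\infty$. Then $g(u)/g(0)\to e^{vu}$ and $g(u)/g(0)\le e^{a(0)u}$, so $p\sim2^{-v}g(0)/v$. Thus $\rho$ has the same order as $\eps+p$, and Proposition \ref{prop:flat} gives the upper bound. By \eqref{eq:ratio}, $Q\to\infty$ and $M(2i\tau)=o(\eps)$. Since $J_{\pm1/2}(v,2i\tau)\ne0$, formula \eqref{eq:flat} with $m=2$ gives $g(0)=O(|c_2|)+o(\rho)$. With $m=1$ it gives $\eps\le|c_1|+O(g(0))+o(\rho)$. Hence $\rho=O(|c_1|+|c_2|)$.

Suppose $v=\infty$. Then $a$ takes the value $A$ at some $u_*>0$. Rescale by $e^{-u_*}$, so that $a(0)=A$ and $|\beta|\le1/2$. By Proposition \ref{prop:flat}, $p\le g(0)/A=o(\eps)$, $\TV(Z)=O(\eps)$ and $|c_1|\sim\eps$.

\medskip\noindent\emph{Case 4: $\sigma\to\infty$, and both $h$ and $\eta$ are bounded below.} We have $\sigma^2\le d^{-2}+(|\gamma|d)^{-1}$. If $d$ were bounded below along a subsequence, this would force $\eta\to0$ there. So $d\to0$, $|\gamma|$ is bounded below, and $k\to0$. If $\gamma>0$ then $a\le d$ everywhere, whence $h\le d$. We may therefore assume that $\gamma\to-\gamma_0$ with $0<\gamma_0\le\infty$.

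Rescale so that $\alpha=1$. For $y>0$ let $H(y)=\exp(-y^{-\gamma_0})$, read as the indicator of $y>1$ if $\gamma_0=\infty$. Then, almost everywhere,
\[ \frac{f(y)}d\ =\ \frac{y^{-d-1}\exp(-y^{\gamma})}{\Gamma(k+1)}\ \longrightarrow\ f_0(y):=\frac{H(y)}y,\qquad\text{and}\qquad\frac{f(y)}d\ =\ O\big(\min(1,1/y)\big). \]
In particular $g=O(d)$. If $|\beta|\to\infty$, then $p/d\to\infty$ by Fatou's lemma, and so $h\to0$. We may thus assume that $\beta\to\beta_0\in\R$, which gives $p=O(d)$. For $s=im\tau$,
\[ \frac{M(s)}d\ =\ \frac{\Gamma(k+1+s/\gamma)}{(d-s)\Gamma(k+1)}\ \longrightarrow\ -\frac{\Gamma(1-s/\gamma_0)}s\ =\ -\frac1s\int y^s\,dH(y)\ \ne\ 0, \]
so $\eps$ has the same order as $d$. As $f$ is unimodal, $\|f(\cdot-\beta)-f\|_1\le2|\beta|\max f=O(d)$. Together with Lemma \ref{lem:M}, this proves the upper bound.

Let $\Psi(x)=xf_0(x-\beta_0)$ for $x>\beta_0$, and $\Psi(x)=0$ otherwise. By dominated convergence,
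\be\label{eq:case4} \frac{c_m}d\ \longrightarrow\ -\frac1s\int y^s\,dH(y)+\int_0^\infty\big(|y+\beta_0|^s-y^s\big)f_0(y)\,dy\ =\ -\frac1s\int|x|^s\,d\Psi(x). \ee
For the last equality, cut the integral at $y=T$ and integrate each of its two terms by parts. The point $x=0$ contributes nothing, as $\Psi(x)=O(|x|)$. The boundary terms $(T+\beta_0)^s\Psi(T+\beta_0)/s$ and $T^sH(T)/s$ differ by $o(1)$ as $T\to\infty$.

It remains to see that the limit in \eqref{eq:case4} is non-zero for some $m$. We have shown this for $\beta_0=0$. If $\beta_0\ne0$ and $\gamma_0<\infty$, apply Lemma \ref{lem:sing} to $\Psi'$. If $\gamma_0=\infty$ and $\beta_0\ne-1$, then $d\Psi$ is a non-zero atom at $1+\beta_0$ plus an integrable density, and the Riemann--Lebesgue lemma applies. If $\gamma_0=\infty$ and $\beta_0=-1$, the last integral is $\int_0^\infty x^s(1+x)^{-2}dx=\Gamma(1+s)\Gamma(1-s)\ne0$.
\end{proof}

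\subsection{The best translation of a Weibull}

\begin{proof}[Proof of Theorem \ref{thm:best}]
Take any sequence of parameters with $k=1$ and $\gamma\to0^+$. Write $M(i\tau)=\eps e^{2\pi iz_1}$. Since $Q\to\infty$, \eqref{eq:ratio} and Parseval's identity show that $\mu_Y$ has density $1+2\eps\cos2\pi(z-z_1)+o(\eps)$ in $L^2$. Thus $\TV(Y)\sim\Ku(Y)\sim2\eps/\pi$, which settles $\beta=0$.

Let $\beta\ne0$ and $z_0=\log_B|\beta|$. Since $a\le\gamma$ we have $h\le\gamma$, so Proposition \ref{prop:spike} applies after rescaling. Up to an error $o(\eps+p)$ in total variation,
\be\label{eq:profile} \mu_Z-\lambda\ =\ \big(2\eps\cos2\pi(z-z_1)-p\big)dz+p\nu, \ee
where $\nu$ gives mass $1-o(1)$ to an arc $I_0\ni z_0$ of length $o(1)$. The positive part of \eqref{eq:profile} therefore has mass
\[ p+\int_0^1(2\eps\cos2\pi z-p)_+\,dz+o(\eps+p). \]
The main term is the integral in (1). It is at least $\max(p,2\eps/\pi)$, and (1) follows.

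Let $\Lambda$ be the right side of \eqref{eq:profile} with $\delta_{z_0}$ in place of $\nu$. Replacing each arc $I$ that meets $I_0$ by $I\cup I_0$ shows, in both directions, that the suprema over arcs of $(\mu_Z-\lambda)(I)$ and $\Lambda(I)$ differ by $o(\eps+p)$. Both measures have total mass $0$, and the complement of an arc is an arc. Hence
\[ \Ku(Z)\ =\ \sup_I|\Lambda(I)|+o(\eps+p). \]
Put $t=p/(2\eps)$, $y_*=x_*-\pi\in(0,\pi/2)$ and $t_*=\cos y_*$. Then $\sin y_*-t_*y_*=\pi t_*=\kappa$.

If $t\ge t_*$, then $\Lambda(\{z_0\})=p\ge2\kappa\eps/\pi$. If $t<t_*$, consider the two disjoint arcs of length $y_*/\pi$ centered at $z_1$ and $z_1+\frac12$. One of them misses $z_0$, and for that arc
\[ |\Lambda(I)|\ \ge\ \frac{2\eps}\pi(\sin y_*-ty_*)\ \ge\ \frac{2\kappa\eps}\pi. \]
So $\sup_I|\Lambda(I)|\ge\max(p,2\kappa\eps/\pi)$ always, and $\Ku(Z)\ge(\kappa-o(1))\Ku(Y)$.

Conversely, suppose that $t=t_*$ and $z_0\equiv z_1+\frac12$. A periodic primitive of $\Lambda$ is then $(\eps/\pi)(\sin y-t_*y)$, where $y=2\pi(z-z_1)\in(-\pi,\pi)$. The odd function $\sin y-t_*y$ is concave on $[0,\pi]$, with maximum $\kappa$ at $y_*$ and minimum $-\kappa$ at $\pi$. Hence $\sup_I|\Lambda(I)|=2\kappa\eps/\pi$.

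Finally, multiplying $\beta$ by $B$ preserves $z_0\bmod1$ and increases $p$ by a factor of at most $B^\gamma=1+o(1)$. So we can choose $\beta$ with $z_0\equiv z_1+\frac12$ and $t=t_*+o(1)$. This proves (2).
\end{proof}

\appendix

\section{Proofs of the Asymptotic Estimates}\label{app:bounds}

\begin{proof}[Proof of Proposition \ref{prop:spike}]
Let $\delta=\sup_{u\le0}g(u)$. If $p\le1/2$, the monotone hazard rate gives $\delta\le g(0)/(1-p)\le2g(0)$. If $p>1/2$, then $\delta\le2p/\sigma$ by \eqref{eq:height}. In both cases $\delta=o(p)$.

Let $\nu$ be the conditional law of $\log_B|Z|\bmod1$ given $Y\le1$. For fixed $T$ we have $\Prob(e^{-T}<Y\le1)\le T\delta=o(p)$, so $\nu\to\delta_0$. The event $Y\le1$ contributes $p\nu$ to $\mu_Z$. It contributes $p\lambda+o(p)$ to $\mu_Y$, by \eqref{eq:star} and $V(g1_{(-\infty,0]})=2\delta$.

We have $a(0)\le g(0)/p<1$ eventually, so $f$ decreases on $[1,\infty)$. Thus $f1_{(1,\infty)}$ has variation $2g(0)$, and translating it by $\beta$ changes it by at most $2g(0)$ in $L^1$. The contributions of $Y>1$ to $\mu_Z$ and $\mu_Y$ therefore differ by $o(p)$.
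\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:flat}]
Write $a_0=a(0)$ and fix an integer $N>v+2$. Note that $\eps\to0$, since $\sigma^2\ge1/(|\gamma|d)\ge1/\eta$. From \eqref{eq:slope} and log-concavity,
\be\label{eq:local} 1+|a(u)|\ \le\ (1+a_0)e^{\eta|u|},\qquad\frac{g(u)}{g(0)}\ \le\ e^{a_0u},\qquad\frac{g(u)}{g(0)}\ \to\ e^{vu}. \ee
Let $q_j(u)=e^{-ju}g(u)$. Let $I_j=(-\infty,0]$ if $j<a_0$, and $I_j=[0,\infty)$ otherwise. Thus $q_j$ decreases to $0$ as $u$ moves away from $0$ in $I_j$.

For $u\in I_j$ put $t=|a(u)-a_0|$. Then $|(\log q_j)'|=|a-j|\ge t$, while $|dt/du|\le\eta(1+a_0)(1+t)$. Integrating, we find a constant $c>0$ with
\be\label{eq:q} q_j(u)\ \le\ g(0)\big((1+t)e^{-t}\big)^{c/\eta}\qquad(u\in I_j). \ee

\medskip\noindent\emph{Step 1: the transform $M$ to the left of the imaginary axis.} We claim that, uniformly in $m\ge1$,
\be\label{eq:shifted} |M(im\tau-j)|\ =\ o(\rho)\,m^{-N}\qquad(1\le j<a_0). \ee
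The density $e^{-a_0u}g(u)/M(-a_0)$ has the same form as $g$, with $k$ replaced by $k-a_0/\gamma>0$. Its parameter $\eta$ is at most $(1+a_0)$ times the original one, and its maximum is at $u=0$. If $\tilde\sigma$ is its standard deviation, \eqref{eq:height} gives $M(-a_0)\le\sqrt{12}\,\tilde\sigma g(0)$. Applying \eqref{eq:decay} to this density with $\ell=N^2$, we get
\[ |M(im\tau-a_0)|\ =\ O\big(\eta^{1/2}g(0)\,m^{-N^2}\big). \]
By item (5) of \S\ref{sec:prelim}, the function
\[ x\ \mapsto\ |\gamma k+im\tau-x|\,|M(im\tau-x)|\ =\ \frac{|\gamma|\alpha^{-x}}{\Gamma(k)}\left|\Gamma\left(k+1+\frac{im\tau-x}\gamma\right)\right| \]
is log-convex on $[0,a_0]$. On that interval $|\gamma k+im\tau-x|$ varies by a factor of at most $1+a_0/\tau$. With $\theta=j/a_0\in[1/N,1)$ and $|M(im\tau)|\le\eps$, it follows that
\[ |M(im\tau-j)|\ =\ O\Big(\eps^{1-\theta}\big(\eta^{1/2}g(0)m^{-N^2}\big)^\theta\Big)\ =\ O\big(\rho\,\eta^{1/(2N)}m^{-N}\big). \]

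\medskip\noindent\emph{Step 2: the Fourier coefficients.} Fix $s=im\tau$. Since $(e^{su}q_j)'=(a+s-j)e^{su}q_j$, integration by parts gives
\[ \int_{I_j}e^{su}q_j\,du\ =\ \pm\frac{g(0)}{a_0+s-j}+\int_{I_j}\frac{e^{su}q_j\,a'}{(a+s-j)^2}\,du, \]
with the plus sign when $j<a_0$ and the minus sign otherwise. By \eqref{eq:q}, the last integral has modulus at most $\tau^{-2}g(0)\int_0^\infty((1+t)e^{-t})^{c/\eta}dt=o(g(0))$. When $j<a_0$ we subtract this identity from $\int_\R e^{su}q_j\,du=M(s-j)$, and use \eqref{eq:shifted} if $j\ge1$. For all $0\le j<N$ we obtain
\be\label{eq:tail} \int_1^\infty y^{s-j}f(y)\,dy\ =\ 1_{j=0}\,M(s)-\frac{g(0)}{v+s-j}+o(\rho). \ee

Now split $c_m=\int|y+\beta|^sf(y)dy$ at $y=1$, and expand $(y+\beta)^s$ binomially for $y>1$. The terms with $j<N$ are given by \eqref{eq:tail}. The remaining terms of the expansion sum to $O(y^{-N})$. By \eqref{eq:local} and dominated convergence,
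\[ \int_0^\infty\big|f(y)-g(0)y^{v-1}\big|\min(1,y^{-N})\,dy\ =\ o(g(0)). \]
So we may replace $f$ by $g(0)y^{v-1}$ in those remaining terms and on $(0,1)$. This yields
\[ c_m\ =\ M(s)+g(0)\bigg(\int_0^1|y+\beta|^sy^{v-1}dy-\sum_{j\ge0}\binom sj\frac{\beta^j}{v+s-j}\bigg)+o(\rho), \]
which is \eqref{eq:flat} by Lemma \ref{lem:beta} with $R=1$.

\medskip\noindent\emph{Step 3: total variation.} By \eqref{eq:local}, $\Prob(Z\le1)\le\Prob(Y\le3/2)=O(g(0))$. It therefore suffices to show that $\|\varphi\|_*=O(\rho)$, where $\varphi(u)=e^uf(e^u-\beta)1_{u>0}$.

Let $\varphi_j(u)=e^uf^{(j)}(e^u)$. Then $\varphi_j=q_jP_j(a)$, where $P_0=1$ and
\[ P_{j+1}(x)\ =\ (x-j-1)P_j(x)+\gamma(x-\gamma k)P_j'(x). \]
Each $P_j$ has degree at most $j$. Its coefficients are bounded, because $|\gamma|\le\eta$ and $\gamma^2k\le\eta$. By Taylor's theorem and \eqref{eq:local},
\[ \bigg\|\varphi-\sum_{j<N}\frac{(-\beta)^j}{j!}\varphi_j1_{u>0}\bigg\|_1\ \le\ \int_{1/2}^\infty|f^{(N)}(y)|\,dy\ =\ \int_{-\log2}^\infty|\varphi_N(u)|\,du\ =\ O(g(0)). \]
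It remains to bound $\|\varphi_j1_{u>0}\|_*$ for $j<N$.

By \eqref{eq:q}, $\sup_{I_j}|\varphi_j|=O(g(0))$. Also $\varphi_j'$ is $q_j$ times a polynomial of degree at most $j+1$ in the monotone function $a$, so it changes sign at most $j+1$ times. Hence $V(\varphi_j1_{I_j})=O(g(0))$, and $\|\varphi_j1_{I_j}\|_*=O(g(0))$ by \eqref{eq:star}. This is the required bound when $j\ge a_0$.

When $j<a_0$ we also need $\|\varphi_j\|_*=O(\rho)$. For $s=im\tau$, integrating by parts $j$ times gives
\[ \int e^{su}\varphi_j(u)\,du\ =\ \int_0^\infty y^sf^{(j)}(y)\,dy\ =\ (-1)^js(s-1)\cdots(s-j+1)\,M(s-j). \]
The boundary terms vanish: in modulus they are at most $w^{k-j/\gamma}e^{-w}$ times a polynomial in $w$, and $k-j/\gamma>0$. The right side is $O(\rho/|m|)$, by \eqref{eq:ratio} for $j=0$ and by \eqref{eq:shifted} for $j\ge1$. Now \eqref{eq:star} completes the step.

\medskip\noindent\emph{Step 4: the case $a_0=A$.} Integrate $a=(\log g)'$ from $0$ to the mode of $g$, using $a$ as the variable. By \eqref{eq:slope},
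\[ \log\frac{\max g}{g(0)}\ \ge\ \int_0^A\frac{x\,dx}{|\gamma|(A+d)}\ \ge\ \frac A{2\eta}. \]
On the other hand, $\int_d^\infty\log(1+\tau^2/x^2)dx\le\min(\pi\tau,\tau^2/d)\le(A-1)/(1+d)$. Comparing the terms $n\ge1$ of \eqref{eq:product} with this integral, we get
\[ \log\frac1\eps\ \le\ \log\left(1+\frac\tau d\right)+\frac{A-1}{2\eta}. \]
Since $\max g\le1/\sigma\le d$, we conclude that $g(0)/\eps\le(1/\sigma+\tau)e^{-1/(2\eta)}\to0$.
\end{proof}

\section{Proof that the Limit Laws are not Benford}\label{app:limits}

\begin{proof}[Proof of Proposition \ref{prop:limits}]
Let $\varphi$ be the density of $\xi+X$, let $\Phi$ be as in \eqref{eq:Phi}, and let $s=i\tau$. We show either that $\Phi$ is not almost everywhere constant or that some Fourier coefficient is non-zero.

\medskip\noindent\emph{Laws on a half-line.} Let $X$ be $G^{1/\theta}$, or $e^{\theta\mathcal N}$, or $U^{1/\theta}$ with $\theta<0$. Lemma \ref{lem:sing} applies unless the support of $\varphi$ starts at $0$. If it does, then $c_1(\xi+X)$ is respectively
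\[ \frac{\Gamma(k+s/\theta)}{\Gamma(k)},\qquad e^{\theta^2s^2/2},\qquad\frac{\Gamma(1+s)\Gamma(-\theta-s)}{\Gamma(-\theta)}, \]
and none of these vanishes.

\medskip\noindent\emph{Positive powers of $U$.} Here $\varphi(x)=\theta(x-\xi)^{\theta-1}$ on $(\xi,\xi+1)$. For $\xi=0$ the first coefficient is $\theta/(\theta+s)$, and for $\xi=-1$ it is $\Gamma(1+\theta)\Gamma(1+s)/\Gamma(1+\theta+s)$. Consider any other $\xi$. If $\theta<1$, then $\Phi$ tends to infinity on one side of $|\xi|$. If $\theta>1$, then $\Phi$ has a jump at $|\xi+1|$, since the series converges locally uniformly and exactly one term is discontinuous there. If $\theta=1$, then $\Phi(x)/x$ is piecewise constant, so $\Phi$ is not a positive constant.

\medskip\noindent\emph{The normal law.} The function $\E|x+t\mathcal N|^s$ is homogeneous of degree $s$ in $(x,t)$, and its $t$-derivative is $t$ times its second $x$-derivative. Hence the even function $F(x)=\E|x+\mathcal N|^s$ satisfies $F''+xF'=sF$. Also $F(0)=2^{s/2}\Gamma(\frac{1+s}2)/\sqrt\pi\ne0$. Suppose $F(\xi)=0$ for some $\xi>0$. Multiplying the equation by $e^{x^2/2}\overline F$ and integrating gives
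\[ -\int_0^\xi e^{x^2/2}|F'|^2dx\ =\ s\int_0^\xi e^{x^2/2}|F|^2dx. \]
This is impossible, as $s$ is not real.

\medskip\noindent\emph{The logarithm of a gamma variable.} We adapt Ostrowski's overconvergence argument for series with gaps. Here $\varphi(x)=C\exp(kx-\omega e^x)$ with $\omega=e^{-\xi}$. Let $t_n(x)=B^nx\varphi(B^nx)$, and for $x>0$ let $T_K(x)=\sum_{n\ge K}t_n(x)$.

The terms of \eqref{eq:Phi} other than $t_0,t_1,\ldots$ sum to a function holomorphic in $\Re x>0$. Suppose that $\Phi$ is constant. Then $T_0$ extends holomorphically to that half-plane, and so does $T_K=T_0-t_0-\dots-t_{K-1}$. For large $K$, the two expressions for $T_K$ give
\begin{align*}
\log|T_K(x)|\ &\le\ -\tfrac12\omega\exp(3B^K/4)&&\text{for }\tfrac34\le x\le\tfrac54,\\
\log|T_K(x)|\ &\le\ 2\omega\exp(5B^{K-1}/4)&&\text{for complex }x\text{ with }|x-1|\le\tfrac14.
\end{align*}
Choose $y_0>0$ so that, in the upper half of this disc, the diameter has harmonic measure at least $1/2$ at each point $1+iy$ with $0<y\le y_0$. Since $\log|T_K|$ is subharmonic, at those points
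\[ \log|T_K|\ \le\ -\tfrac14\omega\exp(3B^K/4)+2\omega\exp(5B^{K-1}/4). \]
The right side tends to $-\infty$, because $B\ge2$. So $t_K=T_K-T_{K+1}$ tends to $0$ uniformly on that segment. But $|t_K(1+i\pi B^{-K})|\ge C\exp(\omega e^{B^K})\to\infty$, a contradiction.
\end{proof}

\end{document}
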